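# Who Reads Whom: A Dichotomy for Belief Databases with Rules between Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A belief database records what users believe about tuples and about each other's beliefs. We study what happens when the community may also state how its members relate: Alice *trusts* Bob, *reads* his beliefs, is *accurate* about them, *imports* them, or *ascribes* her own beliefs to him. These are all the rules $\Box_u\varphi\to\Box_v\varphi$ between two users that have at most three belief operators and at least one on each side. We interpret them as strict axioms over KD45, the standard logic of belief.

We prove that only one combination causes undecidability. Reading and ascription together encode every finitely presented group. As a result, there is a fixed set of such rules under which it is undecidable whether two annotations conflict. If either of these two kinds is absent, then consistency and entailment are in polynomial time for every fixed set of rules, and without ascription also when the rules are part of the input. In these cases the full logic with common belief has finite models and is EXPTIME-complete. Decidability, finite models and polynomial time for fixed rules extend to rule sets that combine both kinds in a stratified way.

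## 1. INTRODUCTION

The members of a scientific community who curate a database together rarely agree on all of it. Gatterbauer, Balazinska, Khoussainova and Suciu [8] introduced *belief databases* to record such disagreement. An annotation states that a user believes a tuple, or believes that another user believes it, and so on. A single default, the *message board assumption*, lets all users believe what has been posted unless they object. The resulting infinite theory has a finite *canonical Kripke structure*, and queries are evaluated over it.

This model treats all users alike. In a real community, people follow some colleagues and not others, rely on a few of them, and take it for granted that certain others share their views. Gatterbauer and Suciu [9] later added trust, but only for beliefs that are not nested. We ask which *relationships between users* can be combined with *nested beliefs* in a system that must still detect conflicts and answer queries.

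We settle this for the five simplest kinds of relationship, taken as strict rules. Trust turns out to be harmless, even when it is cyclic. The difficulty lies in the message board assumption itself, which has two person-to-person forms. If Alice *reads* Bob, then whenever Bob believes something, Alice believes that he does. If Alice *ascribes* to Bob, then whenever Alice believes something, she believes that Bob does too. Either form is decidable together with the three remaining kinds of rule. With both forms, belief paths can behave like paths in an arbitrary two-dimensional complex, and detecting a conflict requires deciding whether a loop is contractible.

Our contributions, in the order of the paper, are these:

- We illustrate the rules (Sect. 2), define their semantics, and state a dichotomy for all 32 combinations of the five kinds (Sect. 3).
- We encode every finitely presented group by reading and ascription rules. This gives undecidability, and consistent databases with no finite Kripke structure (Sect. 4).
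- We identify *stratified* rule sets, and construct canonical and finite Kripke structures for them (Sect. 5).
- We translate consistency and entailment under such rule sets into Datalog (Sect. 6).

Related work and conclusions follow in Sects. 7 and 8. All proofs are in Appendix B.

## 2. MOTIVATING APPLICATION

We continue the species-mapping scenario of [8]. Alice identifies a bird as a crow, and Bob identifies it as a raven. The two tuples have the same key, so they cannot both be true. Writing $\Box_i$ for "user $i$ believes", the database contains

$$\Box_{\text{Alice}}\,\mathit{crow}^+ \qquad\text{and}\qquad \Box_{\text{Bob}}\,\mathit{raven}^+ .$$

Dora, the curator, reads both of them. This gives $\Box_{\text{Dora}}\Box_{\text{Alice}}\,\mathit{crow}^+$ and $\Box_{\text{Dora}}\Box_{\text{Bob}}\,\mathit{raven}^+$, and commits her to neither species. If she also trusts Bob, we get $\Box_{\text{Dora}}\,\mathit{raven}^+$.

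Dora has trained Carol and expects Carol to share her judgments. This ascription gives $\Box_{\text{Dora}}\Box_{\text{Carol}}\,\mathit{raven}^+$. Had Dora ascribed her beliefs to Alice, she would believe that Alice believes in both species. The system would then have to report a key violation on a belief path that nobody annotated.

Some consequences do not follow by chaining rules. Suppose that Dora also reads Carol. Then Carol really believes in the raven. Otherwise Carol would be aware that she lacks this belief, and Dora would read that, contrary to $\Box_{\text{Dora}}\Box_{\text{Carol}}\,\mathit{raven}^+$. Introspection thus lets information flow against the direction of a rule.

## 3. FORMAL SETUP

**Standard background.** Let $U=\{1,\dots,m\}$ be the set of users. Every tuple belongs to a relation and has a key. A *signed tuple* is $t^+$ or $t^-$. The signed tuple $t^+$ *conflicts* with $t^-$, and with $t'^+$ for every other tuple $t'$ of the same relation and key. A *belief path* is a word $w\in U^*$, and $\Box_w$ is the corresponding sequence of operators. A *belief statement* has the form $\Box_w t^s$ with $s\in\{+,-\}$.

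### 3.1 Kripke structures

In KD45, users have consistent beliefs and are right about what they do and do not believe. Its accessibility relations are the serial, transitive and Euclidean ones [12]. We use the following equivalent description.

**Definition 1 (Frame).** *A* frame *consists of a nonempty set $W$ of worlds and, for each user $i$, an equivalence relation $\sim_i$ on $W$ and a set $P_i\subseteq W$ that meets every class of $\sim_i$. These classes are the* $i$-cells, *and $i$ is their* owner. *The* core *of an $i$-cell $c$ is $c\cap P_i$.*

An $i$-cell is a state of mind of user $i$, and its core is the set of worlds that $i$ then considers possible. Cells with different owners count as different objects. We write $c_i(x)$ for the $i$-cell of $x$ and $R_i(x)$ for its core. For a path $w$, the relation $R_w$ composes the relations $R_i$ from left to right. A *$w$-path* is a sequence of worlds that witnesses this composition.

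A *Kripke structure* is a frame together with a database instance $I(x)$ for each world $x$, satisfying the key constraints. The signed tuple $t^+$ holds at $x$ if $t\in I(x)$, and $t^-$ holds otherwise. The formula $\Box_w\varphi$ holds at $x$ if $\varphi$ holds throughout $R_w(x)$.

### 3.2 Policies

The schema $\Box_u\varphi\to\Box_v\varphi$ is valid in a frame iff $R_v\subseteq R_u$. Since $R_{ii}=R_i$, we need only consider paths without immediate repetitions. Table 1 then lists all nontrivial schemas on two users with $u,v\neq\varepsilon$ and $|u|+|v|\le 3$.

| Rule | Schema | Condition on frames |
|---|---|---|
| $i$ *trusts* $j$ | $\Box_i\Box_j\varphi\to\Box_i\varphi$ | $P_i\subseteq P_j$ |
| $i$ *ascribes to* $j$ | $\Box_i\varphi\to\Box_i\Box_j\varphi$ | $R_j(y)\subseteq R_i(y)$ for all $y\in P_i$ |
| $i$ *reads* $j$ | $\Box_j\varphi\to\Box_i\Box_j\varphi$ | every $i$-cell lies in a $j$-cell |
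| $i$ is *accurate about* $j$ | $\Box_i\Box_j\varphi\to\Box_j\varphi$ | $R_i(x)$ meets $c_j(x)$ for all $x$ |
| $i$ *imports from* $j$ | $\Box_j\varphi\to\Box_i\varphi$ | $i$ reads $j$ and trusts $j$ |

**Table 1: The five kinds of rule ($i\ne j$).**

**Definition 2 (Policy).** *A* policy *$\Pi$ is a finite set of users together with a set of rules from Table 1. A* $\Pi$-frame *is a frame for these users in which all the rules are valid.*

**Proposition 3 (Rules as conditions).** *Each schema of Table 1 is valid in a frame iff the frame satisfies the condition next to it.*

### 3.3 Belief databases and queries

**Definition 4 (Regular belief database).** *A* regular belief database *$D$ is a finite list of pairs $(A,t^s)$, where $A$ is a nondeterministic finite automaton over $U$. It stands for all statements $\Box_wt^s$ with $w\in L(A)$.*

*Under a policy $\Pi$, the database $D$ is* consistent *if its statements hold together at some world of a Kripke structure on a $\Pi$-frame. It* entails *a belief statement if that statement holds at all such worlds.*

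A finite set $D$ of annotations is a special case. So is its closure $\bar D$ under the message board assumption of [8]. For $w$ without immediate repetitions, $\bar D$ contains $\Box_wt^s$ iff some suffix of $w$ is annotated with $t^s$ and no longer suffix is annotated with a conflicting tuple. The canonical Kripke structure of [8] has one state for each prefix of an annotated path, and it yields automata for these sets of paths in polynomial time. Our results therefore apply with or without that default.

We also consider arbitrary *formulas*

$$\varphi ::= t \mid \neg\varphi \mid \varphi\wedge\varphi \mid [A]\varphi ,$$

where $[A]\varphi$ asserts $\Box_w\varphi$ for all $w\in L(A)$. Formulas express possibility, disjunction, common belief, and every regular belief database.

**Theorem 5 (Dichotomy).** *Let $\mathcal K$ be any subset of the five kinds, and consider the policies that use only kinds from $\mathcal K$.*

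*(1) Suppose that $\mathcal K$ omits reading or omits ascription.*

- *For each fixed policy, consistency and entailment for regular belief databases are in PTIME. If $\mathcal K$ omits ascription, this also holds with the policy as part of the input.*
- *With the policy as part of the input, satisfiability of formulas is EXPTIME-complete, and every satisfiable formula has a model of at most exponential size.*

*(2) Suppose that $\mathcal K$ contains both. Then there is a fixed policy under which consistency is undecidable for databases of two statements, and entailment is undecidable for databases of one statement.*

### 3.4 Discussion

Our rules are strict and hold at all worlds, so they are commonly believed. The message board default, if used, is expanded before the policy is applied. A clash between a default and a rule is reported as an inconsistency and is not resolved.

The undecidability of entailment is specific to belief. In the basic modal logic K, which has no introspection, $\Box_ut^+$ entails $\Box_vt^+$ iff the rules rewrite $u$ into $v$ [7]. Reading and ascription are the context-free productions $j\to ij$ and $i\to ij$, so entailment is then a parsing problem. For knowledge, where $P_i=W$ for all $i$, the two kinds collapse into one: $i$ ascribes to $j$ iff $j$ reads $i$. Our construction needs users who are introspective and can also be wrong.

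## 4. POLICIES THAT ENCODE GROUPS

Two users who read each other have the same cells, but possibly different cores. Two users who ascribe to each other have the same cores, but possibly different cells. By alternating between the two, we can move from a cell to a core and on to another cell. We use a simplicial complex to specify which sequences of moves return to their starting point.

Let $K$ be a finite connected simplicial complex of dimension at most two, with base vertex $o$. Its simplices are sets of one, two or three vertices. An *edge path* is a sequence of vertices in which any two consecutive ones lie in a common simplex. Edge paths are *equivalent* if they are related by replacing $aa$ with $a$, and $abd$ with $ad$ when $\{a,b,d\}$ is a simplex. The classes of loops at $o$ form the *edge-path group*.

From a finite presentation of a group $G$, one can compute such a complex with edge-path group $G$, together with a loop for each generator [22, Ch. 11]. It suffices to triangulate the presentation complex.

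**Definition 6 (Policy of a group).** *Let $K$ be this complex. The policy $\Pi_G$ has a user $(a,\sigma)$ for every simplex $\sigma$ and vertex $a\in\sigma$, and one further user $\star$ who occurs in no rule. Its rules, for all pairs of distinct users of the forms shown, are:*

- *$(a,\sigma)$ reads $(a,\rho)$;*
- *$(a,\sigma)$ ascribes to $(b,\rho)$ whenever $a,b\in\sigma\subseteq\rho$.*

In a $\Pi_G$-frame, all users with first component $a$ partition the worlds in the same way. We call the parts *$a$-cells*. For an $a$-cell $c$, we write $c[\sigma]$ for its core with respect to the user $(a,\sigma)$.

**Lemma 7 (Transport).** *In every $\Pi_G$-frame there are maps $f_{ab}$ from $a$-cells to $b$-cells, one for all $a,b$ in a common simplex, such that*

$$c[\sigma]=f_{ab}(c)[\sigma]\qquad\text{for every simplex }\sigma\ni a,b .$$

*Moreover, $f_{aa}$ is the identity, and $f_{bd}\circ f_{ab}=f_{ad}$ whenever $\{a,b,d\}$ is a simplex.*

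Hence $G$ acts on the $o$-cells of every $\Pi_G$-frame. Belief paths can observe this action. Given a word $g$ in the generators and their inverses, concatenate the corresponding loops to obtain $a_0a_1\cdots a_k$, with $a_0=a_k=o$ and $a_l\ne a_{l+1}$. Define

$$u_g=\star\cdot(a_0,\{a_0,a_1\})\cdots(a_{k-1},\{a_{k-1},a_k\})\cdot(o,\{o\}).$$

For the empty word this is $u_\varepsilon=\star\cdot(o,\{o\})$. These paths have no immediate repetitions, as required in [8].

**Theorem 8 (Encoding of groups).** *(1) If $g=1$ in $G$, then $R_{u_g}=R_{u_\varepsilon}$ in every $\Pi_G$-frame. If $g$ is trivial in every finite quotient of $G$, the same holds in every finite $\Pi_G$-frame.*

*(2) Suppose that $g$ is nontrivial in a quotient $Q$ of $G$. Then there is a $\Pi_G$-frame, finite if $Q$ is finite, with disjoint nonempty sets of worlds $X,Y$ such that $R_{wu_g}(x)=X$ and $R_{wu_\varepsilon}(x)=Y$ for all paths $w$ and worlds $x$.*

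So the annotations $\Box_{u_g}t^+$ and $\Box_{u_\varepsilon}t^-$ are inconsistent exactly when $g=1$ in $G$.

**Corollary 9 (Undecidability).** *(1) There is a policy of reading and ascription rules under which consistency of two statements and entailment from one statement are undecidable. This remains true if $D$ is replaced by $\bar D$, if only finite Kripke structures are allowed, or both.*

*(2) There are a policy of reading and ascription rules and a database of two statements that is consistent but has no finite model.*

## 5. CANONICAL KRIPKE STRUCTURE

In Sect. 4, one state of mind can determine infinitely many others. We now show that reasoning is feasible whenever their number is bounded. From here on, we replace every import rule by a reading rule and a trust rule (Prop. 3).

### 5.1 Bounded policies

**Definition 10 (Links).** *In a $\Pi$-frame, each reading or ascription rule $r$ of $\Pi$ defines a partial map $c\mapsto c\cdot r$ on cells, called a* link.

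- *If $r$ is "$i$ reads $j$" and $c$ is an $i$-cell, then $c\cdot r$ is the $j$-cell containing $c$.*
- *If $r$ is "$i$ ascribes to $j$" and $c$ is a $j$-cell that contains some $y\in P_i$, then $c\cdot r=c_i(y)$.*

*The policy is* $N$-bounded *if, in every $\Pi$-frame, at most $N$ cells are reachable from any one cell by zero or more links. It is* bounded *if it is $N$-bounded for some $N$.*

In the second case, the core of $c$ is contained in the core of $c_i(y)$. Cores are nonempty, so $c\cdot r$ does not depend on the choice of $y$.

**Definition 11 (Stratified policy).** *The* link graph *of $\Pi$ has an edge $i\to j$ for each rule "$i$ reads $j$" and an edge $j\to i$ for each rule "$i$ ascribes to $j$". A reading edge $i\to j$ is* wary *if $\Pi$ does not contain "$i$ trusts $j$". The policy is* stratified *if no strongly connected component contains both an ascription edge and a wary edge.*

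For example, experts may read everybody while volunteers ascribe to everybody. Any trust and accuracy rules may be added.

**Proposition 12 (Bounded policies).** *(1) A policy with no ascription edge, or with no wary edge, is $m$-bounded. (2) A stratified policy with $e$ edges is $m2^e$-bounded. (3) If $G$ is finite, then $\Pi_G$ is bounded.*

Stratification is sufficient but not necessary. No effective test on individual policies can be exact:

**Corollary 13 (No exact test).** *No terminating algorithm accepts all bounded policies and rejects all policies under which consistency is undecidable.*

### 5.2 Profiles

Links turn the rules into conditions on single worlds. Let $\lambda(x)=\{i\mid x\in P_i\}$. A *demand* is a pair $(i,j)$ such that $i=j$ or $\Pi$ contains "$i$ is accurate about $j$". Consider these conditions, for all worlds $x$ and all rules of $\Pi$:

- **(L1)** If $i$ trusts $j$ and $i\in\lambda(x)$, then $j\in\lambda(x)$.
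- **(L2)** If $r$ is "$i$ reads $j$", then $c_i(x)\cdot r=c_j(x)$.
- **(L3)** Let $r$ be "$i$ ascribes to $j$". If $i\in\lambda(x)$, then $c_j(x)\cdot r=c_i(x)$. If $j\in\lambda(x)$ and $c_j(x)\cdot r$ is defined, then $i\in\lambda(x)$.
- **(L4)** For every demand $(i,j)$ there is a world $y$ with $i\in\lambda(y)$, $c_i(y)=c_i(x)$ and $c_j(y)=c_j(x)$.

**Lemma 14 (Local conditions).** *Every $\Pi$-frame satisfies (L1)–(L4). Conversely, take a nonempty set $W$, abstract cells with owners and partial links, and values $c_i(x)$ and $\lambda(x)$ that satisfy (L1)–(L4). Put $x\sim_iy$ iff $c_i(x)=c_i(y)$, and $x\in P_i$ iff $i\in\lambda(x)$. The result is a $\Pi$-frame whose links agree with the given ones.*

The *profile* of a world $x$ consists of the set $\lambda(x)$, the distinguished cells $c_1(x),\dots,c_m(x)$, and all cells reachable from these, with their owners and links. We take profiles up to isomorphism. Under an $N$-bounded policy, a profile has at most $mN$ cells.

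### 5.3 The canonical frame and finite models

For a belief path $v=v_1\cdots v_k$, define an infinite tree $T_v$ whose edges carry demands. Start from a *spine* $x_0,\dots,x_k$ with root $x_0$, in which the edge into $x_l$ carries $(v_l,v_l)$. Then give every node, recursively, one new child for each demand.

To *glue* profiles placed at the nodes, we identify, along each edge with demand $(i,j)$, the cells reachable from $c_i$ and $c_j$ at its two ends.

**Theorem 15 (Canonical frame).** *Let $\Pi$ be bounded. The nodes of $T_v$ can be given profiles that glue to a $\Pi$-frame $F_{\Pi,v}$ with the following properties.*

*(1) The spine is a $v$-path. For every $v$-path $y_0,\dots,y_k$ in any $\Pi$-frame, there is a map $h$ from $F_{\Pi,v}$ to that frame that preserves all $R_i$ and satisfies $h(x_l)=y_l$.*

*(2) The profile of a node off the spine is a function of its demand and its parent's profile. For fixed $\Pi$, this function and the profiles on the spine can be computed in time $O(k+1)$.*

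*(3) If $\Pi$ has no ascription rule, then at most $m+1$ profiles occur, and they can be computed in time polynomial in $\Pi$ and $v$.*

Profiles also give finite models for arbitrary formulas.

**Theorem 16 (Finite models).** *Let $\Pi$ be $N$-bounded. A formula $\varphi$ that is satisfiable on a $\Pi$-frame is satisfiable on one with at most $2^{\mathrm{poly}(|\Pi|,N,|\varphi|)}$ worlds. Given $\Pi$, $N$ and $\varphi$, satisfiability can be decided in time $2^{\mathrm{poly}(|\Pi|,N,|\varphi|)}$.*

## 6. TRANSLATION

### 6.1 From beliefs to reachability

A signed tuple $t^s$ *reaches* a world $x$ of $F_{\Pi,v}$ if $x\in R_w(x_0)$ for some statement $\Box_wt^s$ of $D$.

**Proposition 17 (Reachability).** *Let $\Pi$ be bounded and let $D$ be a regular belief database.*

*(1) $D$ is consistent iff no world of $F_{\Pi,\varepsilon}$ is reached by two conflicting signed tuples.*

*(2) Let $D$ be consistent. It entails $\Box_vt^+$ iff $t^+$ reaches $x_k$ in $F_{\Pi,v}$. It entails $\Box_vt^-$ iff some signed tuple that conflicts with $t^+$ reaches $x_k$.*

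Allow letters $i^{-1}$ that denote the converse of $R_i$. Both tests then ask whether a word accepted by a given automaton leads from $x_0$ to $x_k$. For (1), follow a path of one entry of $D$ and return along a path of a conflicting entry.

### 6.2 The Datalog program

Fix such an automaton, with initial state $q_0$ and no $\varepsilon$-transitions. The *sort* of $x_l$ is $l$, and the sort of any other node is the pair of its demand and its profile. We store three tables.

- $\mathit{State}(\kappa,a)$ lists the *local states* of a node of sort $\kappa$. These are the states $q$ of the automaton, and the pairs $(\delta,c)$ of a transition and a cell of the node's profile.
- $\mathit{Step}(\kappa,a,b)$ contains the moves $q\to(\delta,c_i)$ and $(\delta,c_i)\to q'$ for each transition $\delta$ from $q$ to $q'$ with letter $i$ or $i^{-1}$. For the letter $i$, the second move requires $i\in\lambda$. For $i^{-1}$, the first move requires it.
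- $\mathit{Shared}(\kappa,(\delta,c),\kappa',(\delta,c'))$ holds if a node of sort $\kappa$ has a child of sort $\kappa'$ whose cell $c'$ is glued to $c$.

**Algorithm 1: Reachability in the canonical frame.** Evaluate the following program, and accept iff it derives $\mathit{Reach}(k,q)$ for an accepting state $q$.

```
Walk(κ,a,a)   :- State(κ,a)
Walk(κ,a,b')  :- Walk(κ,a,b), Step(κ,b,b')
Walk(κ,a,b')  :- Walk(κ,a,b), Shared(κ,b,κ',e),
                 Walk(κ',e,e'), Shared(κ,b',κ',e')
Reach(0,b)    :- Walk(0,q0,b)
Reach(l+1,e') :- Reach(l,b), Shared(l,b,l+1,e), Walk(l+1,e,e')
```

**Theorem 18 (Polynomial time).** *For every fixed bounded policy, and in particular every fixed stratified policy, consistency and entailment for regular belief databases are in PTIME. For policies without ascription, they are in PTIME with the policy as part of the input.*

The same bounds hold for each fixed safe belief conjunctive query of [8] on a consistent database. By Prop. 17, only tuples of $D$ can be entailed positively. Hence only polynomially many valuations of the query need to be tested.

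### 6.3 Future Work

We do not know whether the running time in Theorem 18 can be made polynomial in the policy when ascription is present. We also leave open rules that admit exceptions, and rules with more users or more operators.

## 7. RELATED WORK

The model of *belief databases* is due to Gatterbauer et al. [8]. The trust mappings of [9] are prioritized and defeasible and apply to unnested beliefs. Our import rule is their strict counterpart for nested beliefs. Trust has also been formalized in modal logic, for example by Liau [16]. Lomuscio and Ryan [17] catalogue interaction axioms between two agents for knowledge.

Axioms $\Box_u\varphi\to\Box_v\varphi$ over K define the *grammar logics* of Fariñas del Cerro and Penttonen [7]. Satisfiability is undecidable for context-free grammars [1] and decidable for regular ones [6]. The closest earlier result that we know is by Horrocks and Sattler [14]. They show that role inclusions $RS\sqsubseteq R$ and $SR\sqsubseteq R$, which are ascription and reading without introspection, make the description logic $\mathcal{SHIQ}$ undecidable. They restore decidability by an acyclicity condition, and stratification follows that idea. Their reduction encodes tilings with number restrictions and inverse roles. Ours uses two belief statements about one tuple, and every relation must be serial, transitive and Euclidean. Three commuting equivalence relations also give an undecidable logic [18], but commutation takes four operators.

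Over K, trust and ascription rules are the mirror images of the *leftist grammars* of Motwani et al. [19]. Their accessibility problem is decidable but not primitive recursive [15]; see also [5]. Over KD45, Theorem 5 puts the same rules in EXPTIME. Passing from K to KD45 thus makes entailment easier for this pair of rules, and undecidable for reading with ascription.

Several of our *techniques* have known origins. Word problems were used to prove undecidability for database dependencies by Gurevich and Lewis [11], among others. Goubault et al. [10] represent Kripke structures as simplicial complexes. In our construction the complex is part of the policy, and the frames of Theorem 8 adapt the classical construction of covering spaces. Theorem 16 uses Pratt's type elimination [20]. Theorem 15 is in the spirit of the guarded chase [4], and Algorithm 1 summarizes excursions into subtrees as in [2]. The new step on the positive side is to isolate links and bound them, which makes these methods applicable.

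## 8. CONCLUSIONS

We determined which of the five elementary kinds of rule between users can be added, as strict KD45 axioms, to a belief database without losing decidability. Trust, accuracy and import can be combined with reading or with ascription, and each fixed policy of this form admits reasoning in polynomial time. Reading and ascription can be used together if the policy is stratified. Without such a restriction they encode all finitely presented groups, and no algorithm can decide whether a second annotation contradicts the first.

## REFERENCES

[1] M. Baldoni, L. Giordano, A. Martelli. A tableau calculus for multimodal logics and some (un)decidability results. *TABLEAUX*, 1998.

[2] M. Bienvenu, M. Ortiz, M. Šimkus. Regular path queries in lightweight description logics: complexity and algorithms. *JAIR* 53, 2015.

[3] M. Bridson, H. Wilton. The triviality problem for profinite completions. *Invent. Math.* 202, 2015.

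[4] A. Calì, G. Gottlob, T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *J. Web Semantics* 14, 2012.

[5] P. Chambart, Ph. Schnoebelen. Toward a compositional theory of leftist grammars and transformations. *FoSSaCS*, 2010. arXiv:1001.5047.

[6] S. Demri. The complexity of regularity in grammar logics and related modal logics. *J. Logic Comput.* 11, 2001.

[7] L. Fariñas del Cerro, M. Penttonen. Grammar logics. *Logique et Analyse* 121–122, 1988.

[8] W. Gatterbauer, M. Balazinska, N. Khoussainova, D. Suciu. Believe it or not: adding belief annotations to databases. *PVLDB* 2(1), 2009. arXiv:0912.5241.

[9] W. Gatterbauer, D. Suciu. Data conflict resolution using trust mappings. *SIGMOD*, 2010.

[10] É. Goubault, J. Ledent, S. Rajsbaum. A simplicial complex model for dynamic epistemic logic to study distributed task computability. *Inf. Comput.* 278, 2021.

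[11] Y. Gurevich, H. Lewis. The inference problem for template dependencies. *Inf. Control* 55, 1982.

[12] J. Halpern, Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artif. Intell.* 54, 1992.

[13] G. Higman. A finitely generated infinite simple group. *J. London Math. Soc.* 26, 1951.

[14] I. Horrocks, U. Sattler. Decidability of SHIQ with complex role inclusion axioms. *Artif. Intell.* 160, 2004.

[15] T. Jurdziński. Leftist grammars are non-primitive recursive. *ICALP*, 2008.

[16] C.-J. Liau. Belief, information acquisition, and trust in multi-agent systems: a modal logic formulation. *Artif. Intell.* 149, 2003.

[17] A. Lomuscio, M. Ryan. A spectrum of modes of knowledge sharing between agents. *ATAL*, 1999.

[18] R. Maddux. The equational theory of CA₃ is undecidable. *J. Symb. Logic* 45, 1980.

[19] R. Motwani, R. Panigrahy, V. Saraswat, S. Venkatasubramanian. On the decidability of accessibility problems. *STOC*, 2000.

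[20] V. Pratt. Models of program logics. *FOCS*, 1979.

[21] M. Rabin. Recursive unsolvability of group theoretic problems. *Ann. Math.* 67, 1958.

[22] J. Rotman. *An Introduction to the Theory of Groups*, 4th ed. Springer, 1995.

[23] A. Slobodskoi. Unsolvability of the universal theory of finite groups. *Algebra and Logic* 20, 1981.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $U$, $m$ | users and their number |
| $\Pi$, $\Pi_G$ | a policy; the policy of a group $G$ |
| $D$, $\bar D$ | a belief database; its message board closure |
| $c_i(x)$, $R_i(x)$ | the $i$-cell of $x$; its core |
| $P_i$, $\lambda(x)$ | the union of the cores of $i$; the users $i$ with $x\in P_i$ |
| $c\cdot r$ | the cell linked to $c$ by rule $r$ |
| $c[\sigma]$, $f_{ab}$ | a core and a transport map under $\Pi_G$ |
| $T_v$, $F_{\Pi,v}$ | the tree and the canonical frame for path $v$ |

## B. PROOFS

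### B.1 Proof of Proposition 3

We use four facts that are immediate from Def. 1. The set $R_i(x)$ is nonempty. If $y\in R_i(x)$, then $R_i(y)=R_i(x)$. We have $x\sim_ix'$ iff $R_i(x)$ meets $R_i(x')$. Finally, $y\in P_i$ iff $y\in R_i(y)$.

*Trust* means $R_i\subseteq R_{ij}$. If this holds and $y\in P_i$, then $y\in R_{ij}(y)\subseteq P_j$. Conversely, if $P_i\subseteq P_j$, then every $y\in R_i(x)$ satisfies $y\in R_j(y)$, so $y\in R_{ij}(x)$.

*Ascription* means $R_{ij}\subseteq R_i$, that is, $R_j(y)\subseteq R_i(x)$ whenever $y\in R_i(x)$. Such $y$ range over $P_i$, and $R_i(x)=R_i(y)$.

*Reading* means $R_{ij}\subseteq R_j$. If this holds and $x\sim_ix'$, then the nonempty set $R_{ij}(x)=R_{ij}(x')$ lies in both $R_j(x)$ and $R_j(x')$. Hence $x\sim_jx'$. Conversely, if $i$-cells lie in $j$-cells, then $R_j(y)=R_j(x)$ for all $y\in R_i(x)$.

*Accuracy* means $R_j\subseteq R_{ij}$. The set $R_{ij}(x)$ is the union of the cores of the $j$-cells that meet $R_i(x)$. It contains $R_j(x)$ iff $c_j(x)$ is one of these cells.

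*Import* means $R_i\subseteq R_j$. This gives $P_i\subseteq P_j$. It also shows that $R_j(x)$ meets $R_j(x')$ whenever $x\sim_ix'$, which is reading. Conversely, trust and reading give $R_i\subseteq R_{ij}\subseteq R_j$. □

### B.2 Proof of Lemma 7

Let $c$ be an $a$-cell.

(i) If $a\in\sigma\subsetneq\rho$, then $c[\rho]\subseteq c[\sigma]$. This is the ascription of $(a,\sigma)$ to $(a,\rho)$, applied at any world of $c[\sigma]$.

(ii) If $a,b\in\sigma$, then $c[\sigma]=c'[\sigma]$ for some $b$-cell $c'$. This is trivial for $a=b$. Otherwise, take $y\in c[\sigma]$ and let $c'$ be its $b$-cell. The ascription of $(a,\sigma)$ to $(b,\sigma)$, applied at $y$, gives $c'[\sigma]\subseteq c[\sigma]$. Any $z\in c'[\sigma]$ therefore has $a$-cell $c$. The ascription of $(b,\sigma)$ to $(a,\sigma)$, applied at $z$, gives $c[\sigma]\subseteq c'[\sigma]$.

By (ii), the set $c[\{a,b\}]$ lies in a unique $b$-cell, which we call $f_{ab}(c)$. Clearly $f_{aa}(c)=c$. For any $\sigma\ni a,b$, fact (i) gives $c[\sigma]\subseteq f_{ab}(c)$. So the cell $c'$ in (ii) is $f_{ab}(c)$, which proves the displayed equation.

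For a simplex $\sigma=\{a,b,d\}$, that equation gives

$$f_{bd}(f_{ab}(c))[\sigma]=c[\sigma]=f_{ad}(c)[\sigma].$$

Two $d$-cells that share a nonempty set are equal. □

### B.3 Proof of Theorem 8

For an edge path $p$, let $f_p$ be the composition of the transport maps along $p$. By Lemma 7, $f_p$ depends only on the equivalence class of $p$. Hence $G$ acts on the $o$-cells from the right, and we write $cg$ for this action.

The relation of the user $(a,\{a,b\})$ maps any nonempty subset of an $a$-cell $c$ onto $c[\{a,b\}]$, which is a nonempty subset of $f_{ab}(c)$. Write $c_o(y)$ for the $o$-cell of $y$. Induction along $u_g$ gives

$$R_{u_g}(x)=\bigcup_{y\in R_\star(x)}\big(c_o(y)\,g\big)[\{o\}]. \tag{1}$$

(1) If $g=1$, then $g$ acts trivially, and equation (1) gives the claim. In a finite frame there are finitely many $o$-cells, so the action factors through a finite quotient of $G$. This gives the second claim.

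(2) For each vertex $a$, choose an edge path $p_a$ from $o$ to $a$, with $p_o$ trivial. For $a,b$ in a common simplex, let $\gamma_{ab}\in Q$ be the image of the loop that follows $p_a$, steps to $b$, and follows $p_b$ backwards. Then $\gamma_{aa}=1$, and $\gamma_{ab}\gamma_{bd}=\gamma_{ad}$ whenever $\{a,b,d\}$ is a simplex. The product of these elements along the loop of $g$ is the image $\bar g$ of $g$ in $Q$.

The worlds are the pairs $(\tau,\theta)$, where $\tau$ is a simplex and $\theta$ maps the vertices of $K$ to $Q$ so that

$$\theta(b)=\theta(a)\gamma_{ab}\qquad\text{for all }a,b\in\tau .$$

For the user $(a,\sigma)$, put $(\tau,\theta)\sim(\tau',\theta')$ iff $\theta(a)=\theta'(a)$, and let

$$P_{(a,\sigma)}=\{(\tau,\theta)\mid\sigma\subseteq\tau\}.$$

The user $\star$ has a single cell. Its core is the single world $(\{o\},\theta_1)$, where $\theta_1$ is constantly $1$. We check that this is a $\Pi_G$-frame.

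*Cores are nonempty.* Given $a\in\sigma$ and $q\in Q$, put $\theta(b)=q\gamma_{ab}$ for $b\in\sigma$ and $\theta(b)=1$ elsewhere. Then $(\sigma,\theta)$ is a world of $P_{(a,\sigma)}$ with $\theta(a)=q$.

*Reading holds,* because the partition of $(a,\sigma)$ depends only on $a$.

*Ascription holds.* Let $a,b\in\sigma\subseteq\rho$. Take $y=(\tau,\theta)\in P_{(a,\sigma)}$ and $z=(\tau',\theta')\in R_{(b,\rho)}(y)$. Then $\sigma\subseteq\rho\subseteq\tau'$, so $z\in P_{(a,\sigma)}$. Both $\tau$ and $\tau'$ contain $a$ and $b$, so

$$\theta'(a)=\theta'(b)\gamma_{ba}=\theta(b)\gamma_{ba}=\theta(a).$$

Hence $z\in R_{(a,\sigma)}(y)$.

The frame is finite if $Q$ is. Identify each $a$-cell with its value $\theta(a)\in Q$. Then $f_{ab}(q)=q\gamma_{ab}$. By equation (1), for every world $x$, the set $R_{u_g}(x)$ is the $(o,\{o\})$-core $X$ of the cell $\bar g$, and $R_{u_\varepsilon}(x)$ is the corresponding core $Y$ of the cell $1$. These sets are disjoint because $\bar g\ne1$. They do not depend on $x$, and $R_w(x)$ is nonempty, so a prefix $w$ does not change them. □

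### B.4 Proof of Corollary 9

We use three published results.

- (a) Some finitely presented group has an undecidable word problem (Novikov and Boone; see [22, Ch. 12]).
- (b) For some finitely presented group, it is undecidable whether a given word is trivial in all finite quotients ([23]; see [3, Sect. 2]).
- (c) Some infinite finitely presented group has no nontrivial finite quotient [13].

Let $D_g=\{\Box_{u_g}t^+,\Box_{u_\varepsilon}t^-\}$ and $E_g=\{\Box_{u_g}t^+\}$. We may assume $u_g\neq u_\varepsilon$, since otherwise $g$ is visibly trivial.

If $g=1$ in $G$, then Theorem 8(1) shows that $D_g$ is inconsistent and that $E_g$ entails $\Box_{u_\varepsilon}t^+$. The same then holds for their closures, which contain them.

If $g\ne1$, take the frame of Theorem 8(2) with $Q=G$. Put $I(x)=\{t\}$ on $X$ and $I(x)=\emptyset$ elsewhere. All statements $\Box_{wu_g}t^+$ and $\Box_{wu_\varepsilon}t^-$ hold, and $\Box_{u_\varepsilon}t^+$ fails. So $D_g$ and $\bar D_g$ are consistent, and neither $E_g$ nor $\bar E_g$ entails $\Box_{u_\varepsilon}t^+$.

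Over finite structures the same argument applies, with "$g$ is trivial in all finite quotients" in place of "$g=1$".

For (1), let $G$ be the free product of the groups in (a) and (b). Each factor is a retract of $G$, so both problems remain undecidable in $G$. For (2), take the group in (c) and the database $D_g$ for any $g\neq1$. □

### B.5 Proof of Proposition 12 and Corollary 13

A reading link satisfies $c\subseteq c\cdot r$. An ascription link maps $c$ to a cell whose core contains the core of $c$. So does a reading link that is not wary, because $P_i\subseteq P_j$ in that case.

Call a sequence of links *pure* if it has no ascription edge or no wary edge. By the above, a pure sequence leads from $c$ to a cell that contains the core of $c$. That cell is therefore determined by $c$ and by its owner.

(1) Every sequence is pure, so at most one cell per user is reachable.

(2) Cut a sequence at its edges between different strongly connected components. The remaining pieces are pure. Hence the final cell is determined by the initial cell, the list of cut edges, and the final owner. The components form an acyclic graph, so the list is determined by its underlying set. This leaves at most $m2^e$ possibilities.

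(3) Under $\Pi_G$, a reading link changes only the owner of a cell. The link of "$(a,\sigma)$ ascribes to $(b,\rho)$" maps a $b$-cell $c$ to the $a$-cell containing $c[\rho]$, which is $f_{ba}(c)$ by Lemma 7. So every cell reachable from $c$ is $f_p(c)$ for some edge path $p$. There are $|G|$ classes of edge paths between any two vertices. Hence $\Pi_G$ is $m|G|$-bounded.

For Corollary 13, fix a finitely presented group $G$ with undecidable word problem. Rabin [21] (see also [22, Ch. 12]) computes from a word $g$ a finite presentation of a group $H_g$ that is trivial if $g=1$ and contains $G$ otherwise. In the first case, $\Pi_{H_g}$ is bounded by (3). In the second case, $H_g$ has an undecidable word problem, so consistency under $\Pi_{H_g}$ is undecidable by B.4. An algorithm separating the two cases would solve the word problem of $G$. □

### B.6 Proof of Lemma 14

In a $\Pi$-frame, (L1), (L2), (L4) and the first half of (L3) restate Def. 1, Prop. 3 and Def. 10. For the second half of (L3), the world $x$ lies in the core of $c_j(x)$. This core is contained in the core of the $i$-cell $c_j(x)\cdot r$, so $x\in P_i$.

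Conversely, assume (L1)–(L4). The demands $(i,i)$ make all cores nonempty, and the other demands give accuracy. Condition (L1) gives trust. Condition (L2) gives reading, with the stated links.

Let $r$ be "$i$ ascribes to $j$", and let $y\in P_i$ and $z\in R_j(y)$. Then $c_j(z)\cdot r=c_j(y)\cdot r=c_i(y)$ is defined. By (L3), $z\in P_i$ and $c_i(z)=c_j(z)\cdot r=c_i(y)$. So $z\in R_i(y)$, and ascription holds.

If a $j$-cell of the frame meets $P_i$, its given link agrees with Def. 10 by the first half of (L3). If its given link is defined, then its core lies in $P_i$ by the second half. So the two links also have the same domain. □

### B.7 Proof of Theorem 15

Let $\Pi$ be $N$-bounded. We proceed in five steps.

**(a) Assignments.** A *candidate* is an abstract profile that satisfies (L1)–(L3) and has at most $mN$ cells, all reachable from the distinguished cells $c_1,\dots,c_m$. Its *$(i,j)$-part* consists of the cells reachable from $c_i$ or $c_j$, with their owners and links, and with these two cells distinguished.

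A candidate $\pi'$ *answers* the demand $(i,j)$ for $\pi$ if $i\in\lambda(\pi')$ and the $(i,j)$-parts of $\pi$ and $\pi'$ are isomorphic. The isomorphism is then unique.

Let $\mathcal R$ be the greatest set of candidates in which every member has an answer in the set to every demand. It is computed by repeatedly deleting candidates that lack an answer. By (L4), it contains the profile of every world of every $\Pi$-frame.

An *assignment* $\ell$ maps the nodes of $T_v$ to $\mathcal R$ so that each child answers the demand on its edge for its parent. Assignments exist, because the one-world frame is a $\Pi$-frame.

Write $\pi\le\pi'$ if $\lambda(\pi)\subseteq\lambda(\pi')$ and some map from the cells of $\pi$ to those of $\pi'$ preserves the distinguished cells and all defined links. Such a map is unique, since all cells are reachable. Hence $\le$ is a partial order on candidates up to isomorphism.

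**(b) Gluing.** Given $\ell$, take a copy of $\ell(x)$ for each node $x$. Along each edge, identify the two parts by their isomorphism.

Different cells of one copy are never identified. Indeed, a chain of identifications that returns to a node follows a closed walk in a tree, and its steps cancel. Parts are closed under links, and the isomorphisms preserve both links and their absence. So links are well defined on the identified cells, and each copy embeds with exactly its own links.

Take the nodes as worlds. Conditions (L1)–(L3) hold within each copy, and the children witness (L4). By Lemma 14 we obtain a $\Pi$-frame $F_\ell$ in which $x$ has profile $\ell(x)$. Its spine is a $v$-path.

**(c) A least assignment.** Form the product of the frames $F_\ell$ over all assignments $\ell$. Its worlds and its $i$-cells are families of worlds and of $i$-cells. A link is defined iff it is defined in every component, and $\lambda$ is the intersection over the components. Conditions (L1)–(L4) follow componentwise, so the product is a $\Pi$-frame.

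Send each node $x$ to the world that is $x$ in every component, and let $\ell_0(x)$ be the profile of that world. Along an edge with demand $(i,j)$, the two worlds share their $i$-cell and their $j$-cell, and the child is in $P_i$. So $\ell_0$ is an assignment. The projections show that $\ell_0(x)\le\ell(x)$ for all $\ell$ and $x$. Define $F_{\Pi,v}=F_{\ell_0}$.

**(d) Claim (1).** Let $y_0,\dots,y_k$ be a $v$-path in a $\Pi$-frame $F$. Put $h(x_l)=y_l$, and extend $h$ down the tree by choosing witnesses for (L4). The profiles of the worlds $h(x)$ form an assignment. By (c), the cells of $\ell_0(x)$ therefore map into the cells of $F$, preserving links and sending $c_i$ to $c_i(h(x))$.

Along an edge with demand $(i,j)$, the two maps agree on $c_i$ and $c_j$, and hence on the whole shared part. So they combine into one map on the cells of $F_{\Pi,v}$. Thus $x\sim_ix'$ implies $h(x)\sim_ih(x')$. Also $\lambda(x)\subseteq\lambda(h(x))$. Hence $h$ preserves every $R_i$.

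**(e) Claims (2) and (3).** Let $y$ be a child of $x$ off the spine. Any $\pi\in\mathcal R$ that answers its demand for $\ell_0(x)$ can be placed at $y$ and extended downwards within $\mathcal R$. This gives another assignment, so $\ell_0(y)\le\pi$. Hence $\ell_0(y)$ is the least such answer.

Similarly, every sequence $\pi_0,\dots,\pi_k$ in $\mathcal R$ that answers the demands of the spine extends to an assignment. So $\ell_0(x_l)$ is the least candidate that occurs at position $l$ of such a sequence. One forward and one backward pass over the spine find all candidates that occur at each position. For fixed $\Pi$, the set $\mathcal R$ is fixed, which proves (2).

Without ascription, give each node exactly the cells $c_1,\dots,c_m$, with the links prescribed by (L2). Put $\lambda=\emptyset$ at the root. At a node entered by the demand $(i,j)$, let $\lambda$ be the closure of $\{i\}$ under (L1). This is an assignment, and by (L1) and (L2) it lies below every assignment. So it is $\ell_0$, which proves (3). □

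### B.8 Proof of Theorem 16

Assume that automata have one initial state and no $\varepsilon$-transitions. Write $A_q$ for $A$ with initial state $q$. Let $\Phi$ consist of the subformulas of $\varphi$ and the formulas $[A_q]\psi$, for all subformulas $[A]\psi$ and states $q$ of $A$.

A *type* $\tau$ is a candidate, as in B.7, together with a set $B(c)\subseteq\Phi$ for each of its cells and a set $H(\tau)\subseteq\Phi$, such that:

- **(T1)** $H(\tau)$ respects $\neg$ and $\wedge$ on $\Phi$, and its tuples satisfy the key constraints.
- **(T2)** $B(c_i)\subseteq H(\tau)$ for all $i\in\lambda(\tau)$.
- **(T3)** If $[A_q]\psi\in H(\tau)$, then $[A_{q'}]\psi\in B(c_i)$ for every transition $(q,i,q')$, and $\psi\in H(\tau)$ if $q$ is accepting.

A type can be written with $\mathrm{poly}(|\Pi|,N,|\varphi|)$ bits.

For a cell $c$ of a type, let $\langle c\rangle$ be the isomorphism class of the structure reachable from $c$. Here $c$ is distinguished, and isomorphisms preserve owners, links and the sets $B$.

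A set $X$ of types defines a structure $M_X$. Its worlds are the types in $X$, with their sets $\lambda$ and with the tuples in $H$ as instances. The $i$-cell of a type is $\langle c_i\rangle$, and the links are $\langle c\rangle\cdot r=\langle c\cdot r\rangle$. These links are well defined, and $M_X$ inherits (L1)–(L3). We put $\tau'\in R_i(\tau)$ iff the two types have the same $i$-cell and $i\in\lambda(\tau')$.

Call $\tau\in X$ *supported in $X$* if

- (L4) holds at $\tau$ in $M_X$, and
- for each $[A_q]\psi\in\Phi\setminus H(\tau)$, some word of $L(A_q)$ leads in $M_X$ from $\tau$ to a type $\tau'$ with $\psi\notin H(\tau')$.

Support is monotone in $X$. Start from all types and repeatedly delete unsupported ones. This yields the greatest set $X^*$ whose members are all supported in it, in time polynomial in the number of types and the input size. We show that $\varphi$ is satisfiable iff $\varphi\in H(\tau)$ for some $\tau\in X^*$.

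Suppose that $\varphi$ has a model. Give each world $x$ its profile, let $H$ be the set of formulas of $\Phi$ true at $x$, and let $B(c)$ be the set of those true throughout the core of $c$. This is a type. Worlds that share an $i$-cell get types that share an $i$-cell, so witnesses and paths in the model carry over to these types. Hence they support each other and all lie in $X^*$.

Conversely, suppose that $X^*$ is nonempty. By Lemma 14, $M_{X^*}$ is a Kripke structure on a $\Pi$-frame. We claim that $\chi\in\Phi$ holds at $\tau$ iff $\chi\in H(\tau)$, and argue by induction on the nesting depth of $\chi$. Tuples and Boolean connectives are handled by (T1).

If $[A_q]\psi\notin H(\tau)$, then support and the induction hypothesis refute the formula. If $[A_q]\psi\in H(\tau)$, consider a transition $(q,i,q')$ and $\tau'\in R_i(\tau)$. The two types have the same set $B(c_i)$, so (T3) and (T2) give $[A_{q'}]\psi\in H(\tau')$. Repeating this along an accepting run and applying (T3) puts $\psi$ into the last type, where it holds by induction.

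So $M_{X^*}$ is a model of the required size whenever one of its types contains $\varphi$. □

### B.9 Proof of Proposition 17

Suppose that $D$ holds at a world $y_0$ of a Kripke structure on a $\Pi$-frame. There is a $v$-path from $y_0$, and Theorem 15(1) gives a map $h$ for each such path. Any signed tuple that reaches a world $x$ of $F_{\Pi,v}$ holds at $h(x)$. Hence, for every $v$, no world of $F_{\Pi,v}$ is reached by conflicting tuples. Moreover, a signed tuple that reaches $x_k$ holds at the end of every $v$-path from $y_0$. This proves "only if" in (1) and both "if" directions in (2).

Now suppose that no world of $F_{\Pi,v}$ is reached by conflicting tuples. Put

$$I(x)=\{t\mid t^+\text{ reaches }x\}.$$

These instances satisfy the key constraints, and $D$ holds at $x_0$. For $v=\varepsilon$, this completes (1).

If $t^+$ does not reach $x_k$, this model refutes $\Box_vt^+$. If no signed tuple conflicting with $t^+$ reaches $x_k$, we may add $t$ to $I(x_k)$. The result is still a model of $D$, and it refutes $\Box_vt^-$. □

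### B.10 Proof of Theorem 18

Consider the infinite graph whose vertices are the pairs of a node of $T_v$ and one of its local states. Its edges are the $\mathit{Step}$ moves within a node, and the $\mathit{Shared}$ pairs, taken in both directions, between a node and a child.

Two copies of cells are equal in $F_{\Pi,v}$ iff a chain of identifications connects them. Hence the graph has a path from $(x,q)$ to $(y,q')$ iff some word leads from $q$ to $q'$ in the automaton and from $x$ to $y$ in $F_{\Pi,v}$.

By Theorem 15(2), the part of the graph over the subtree of a node depends only on the node's sort. Different children of one node have different sorts. A path from a node to itself that stays within its subtree splits into $\mathit{Step}$ moves and excursions into the subtrees of its children. By induction on paths in one direction and on derivations in the other, $\mathit{Walk}(\kappa,a,b)$ holds iff such a path leads from $a$ to $b$.

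Cut a path from the root to $x_k$ at its last descent along each spine edge. Each remaining piece leads from some $x_l$ to itself within its subtree. The rules for $\mathit{Reach}$ concatenate exactly such pieces, so Algorithm 1 is correct.

By Theorem 15(2) and (3), the tables have polynomial size and can be computed in polynomial time in both cases of the theorem. The program is fixed. By Prop. 17, we run it at most once for each pair of entries of $D$ to test consistency, and at most once more for each entry to test entailment. An inconsistent database entails every statement. □

### B.11 Proof of Theorem 5

(1) Replace imports by reading and trust. If $\mathcal K$ omits ascription, there is no ascription edge. If $\mathcal K$ omits reading, every reading edge comes from an import and is not wary. In both cases the policy is $m$-bounded by Prop. 12(1). Theorems 16 and 18 give the upper bounds and the bound on model size.

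Satisfiability in KD45 with common belief and at least two users is EXPTIME-hard [12]. This is the case of a policy without rules, with tuples of distinct keys as propositions.

(2) This is Corollary 9(1). □
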